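\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\uni}{\mathcal{U}}
\newcommand{\aw}[1]{\mathtt{aw}_{#1}}
\newcommand{\acc}[1]{\mathtt{in}_{#1}}
\newcommand{\att}[2]{\mathtt{r}_{#1,#2}}
\newcommand{\Prp}{\mathtt{Prp}_{\uni}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\pskip}{\mathsf{skip}}
\newcommand{\vary}{\mathsf{vary}}
\newcommand{\mkext}{\mathsf{makeExt}^{\sigma}}
\newcommand{\mkcomp}{\mathsf{makeComp}}
\newcommand{\Lose}{\mathsf{Lose}}
\newcommand{\Ext}{\mathsf{E}}
\newcommand{\wad}{\mathit{wad}}
\newcommand{\Seq}{\mathop{\mbox{\Large ;}}}
\newcommand{\heading}[1]{\par\medskip\noindent[\textbf{#1}]\par\nopagebreak}
\renewcommand{\phi}{\varphi}

\begin{document}
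\title{Quadratic Encodings of Classical and Weak Argumentation Semantics in Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuste-Ginel and Herzig encoded nine argumentation semantics in the Dynamic Logic of Propositional Assignments (DL-PA). Over $n$ arguments their formulas have size up to $\Theta(n^4)$, and they left open the semantics based on weak admissibility. We give encodings with at most $3n^2+O(n^2/\log n)$ variable occurrences, and no auxiliary variables, for every semantics definable in monadic second-order logic extended with games in which commitments only grow. This covers their nine semantics, four semantics based on weak admissibility, and three notions of tenability. The quadratic order is optimal for all sixteen. For ten of them, including the four based on weak admissibility, the constant $3$ is optimal among DL-PA formulas without star and converse, even if auxiliary variables are allowed.
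\end{abstract}

\sloppy

\section{Introduction}

An argumentation framework (AF) is a directed graph of arguments and attacks, and a semantics says which sets of arguments are acceptable together \cite{dung}. When the graph is uncertain, or changes during a debate, it is useful to have one logical formula that describes the semantics on \emph{all} AFs over a given universe of $n$ arguments. Such a formula can be combined with any description of the uncertainty or of the change.

The \emph{dynamic logic of propositional assignments} (DL-PA) \cite{bht} has been used for this purpose in several papers \cite{dhp,dmm,yh}. The main theorem of Yuste-Ginel and Herzig \cite[Theorem~1]{yh} gives formulas for nine semantics. It raises two questions: (i)~which other semantics can be captured; and (ii)~how large the formulas have to be.

Concerning (i), the case singled out in \cite{yh} is the family based on \emph{weak admissibility} \cite{bbu}. Its definition is recursive, and its non-trivial standard reasoning problems are PSPACE-complete \cite{duw}. The recent notions of \emph{tenability} and \emph{strong tenability} are PSPACE-complete too \cite{ass}. Membership in PSPACE yields some polynomial encoding by the generic reduction to quantified Boolean formulas \cite{sm}, but that reduction squares the space bound and introduces auxiliary variables. Concerning (ii), the formulas of \cite{yh} range from quadratic to quartic size, and three of them use auxiliary variables.

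This paper makes three contributions.
(1)~We isolate a class of semantics that contains all those just mentioned, and encode each member with at most $(3+o(1))n^2$ variable occurrences.
(2)~We achieve this without auxiliary variables.
(3)~For ten semantics, we prove that every encoding without star and converse has at least $3(n-1)(n-2)$ variable occurrences.
In that language, therefore, the shortest encodings of grounded semantics and of weakly preferred semantics have asymptotically the same size, although one is tractable and the other PSPACE-complete.

Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:upper} presents the encodings and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:unc} applies the encodings to incomplete AFs, and Section~\ref{sec:disc} discusses related work and open questions. All proofs are in the Appendix.

\section{Background}\label{sec:back}

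The \textbf{universe} of arguments is $\uni=\{1,\dots,n\}$. Asymptotic notation refers to $n\to\infty$, and its constants may depend on the semantics. We write $\tilde O(n)$ for $n(\log n)^{O(1)}$.

\subsection{Argumentation Frameworks and their Semantics}\label{sec:sem}

An \textbf{AF} is a pair $F=(A,R)$ with $A\subseteq\uni$ and $R\subseteq A\times A$. For $E\subseteq A$, let $E^+$ be the set of arguments attacked by members of $E$, and call $E^\oplus=E\cup E^+$ the \textbf{range} of $E$. The set $E$ is \textbf{conflict-free} if $E\cap E^+=\emptyset$. It \textbf{defends} $x$ if all attackers of $x$ are in $E^+$. It is \textbf{admissible} if it is conflict-free and defends its members. A \textbf{semantics} $\sigma$ assigns to each AF a set $\sigma(F)\subseteq 2^A$ of \textbf{extensions}. It is \textbf{invariant} if it commutes with all permutations of $\uni$.

\paragraph{Classical semantics.} The nine semantics of \cite{yh} are as follows.
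\begin{itemize}
\item Among conflict-free sets, the \textbf{stable} ($st$) ones have range $A$, the \textbf{naive} ($na$) ones are maximal, the \textbf{stage} ($stg$) ones have maximal range, and the \textbf{complete} ($co$) ones consist exactly of the arguments they defend.
\item Among complete sets, the \textbf{grounded} ($gr$) one is minimal, the \textbf{preferred} ($pr$) ones are maximal, and the \textbf{semi-stable} ($se$) ones have maximal range.
\item The \textbf{ideal} ($id$), resp.\ \textbf{eager} ($ea$), extension is the maximal admissible set contained in all preferred, resp.\ all semi-stable, extensions.
\end{itemize}
Minimality and maximality always refer to inclusion.

\paragraph{Weak admissibility \cite{bbu}.} The \textbf{reduct} $F^E$ is the restriction of $F$ to $A\setminus E^\oplus$. A set $E$ is \textbf{weakly admissible} ($\wad$) in $F$ if it is conflict-free and none of its attackers lies in $\bigcup\wad(F^E)$. It \textbf{weakly defends} $X\subseteq A$ if, for every attacker $y$ of $X$, either $y\in E^+$, or both $y\notin E\cup\bigcup\wad(F^E)$ and $X$ is contained in a member of $\wad(F)$. A set is \textbf{weakly complete} ($wco$) if it is weakly admissible and weakly defends none of its proper supersets. The \textbf{weakly grounded} ($wgr$) extensions are the minimal weakly complete sets. The \textbf{weakly preferred} ($wpr$) extensions are the maximal weakly admissible sets.

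\paragraph{Tenability \cite{ass}.} Write $X\succeq Y$ if $X$ is conflict-free and attacks every member of $Y$ that attacks $X$. A set $E$ is \textbf{statically tenable} if for every conflict-free $Y$ there is $X\supseteq E$ with $X\succeq Y$.

Now let a proponent hold $X=E$ and an opponent hold $Y=\emptyset$. They move alternately, the opponent first. The opponent replaces $Y$ by a conflict-free $Y'\supseteq Y$ with $X\not\succeq Y'$. The proponent replaces $X$ by some $X'\supseteq X$ with $X'\succeq Y$. Whoever cannot move loses. A conflict-free $E$ is \textbf{strongly tenable} if the proponent has a winning strategy. It is \textbf{tenable} if she has one when the opponent's moves must also satisfy $Y'\succeq X$.

We refer to all of these as the \textbf{sixteen semantics}.

\subsection{Dynamic Logic of Propositional Assignments (DL-PA)}\label{sec:dlpa}

Formulas and programs are given by
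\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\land\phi\mid[\pi]\phi,
\qquad
\pi::={+}p\mid{-}p\mid\phi?\mid\pi;\pi\mid\pi\cup\pi .
\]
A valuation $v$ is a set of variables, and a program $\pi$ denotes a relation $\|\pi\|$ on valuations. The assignments ${+}p$ and ${-}p$ make $p$ true and false. The test $\phi?$ is the identity on the models of $\phi$. The operators $;$ and $\cup$ are composition and union. We have $v\models[\pi]\phi$ if all $\|\pi\|$-successors of $v$ satisfy $\phi$. The other Boolean connectives, $\dia\pi\phi=\neg[\pi]\neg\phi$ and $\pskip=\top?$ are abbreviations.

An occurrence of $p$ as a formula is a \textbf{read}. The \textbf{size} $|\phi|$ is the number of variable occurrences, that is, reads plus assignments, after all abbreviations have been expanded.

As in \cite{yh}, there is no Kleene star. We also omit converse, which the encodings of semantics in \cite{yh} do not use. Converse can be pushed down to the assignments and then removed, since the converse of ${+}p$ is $p?;(\pskip\cup{-}p)$, and dually for ${-}p$. This at most doubles the size.

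For disjoint lists of variables $P,Q$ of the same length, we use the following expressions, all of linear size:
\begin{align*}
\vary(P)&=\Seq_i({+}p_i\cup{-}p_i),\qquad
\mathsf{Eq}(P,Q)=\bigwedge_i(p_i\leftrightarrow q_i),\\
(P:=Q)&=\Seq_i\big((q_i?;{+}p_i)\cup(\neg q_i?;{-}p_i)\big).
\end{align*}

\paragraph{Valuations, AFs and encodings.} Let $\Prp$ consist of the variables $\aw x$, $\acc x$ and $\att xy$ for $x,y\in\uni$. The $\att xy$ are the \textbf{attack variables}. Variables outside $\Prp$ are \textbf{auxiliary}. A valuation $v$ determines
\[
A_v=\{x\mid\aw x\in v\},\quad
R_v=\{(x,y)\in A_v^2\mid\att xy\in v\},\quad
\Ext_v=\{x\mid\acc x\in v\}.
\]
Conversely, $v_{(A,R)}=\{\aw x\mid x\in A\}\cup\{\att xy\mid(x,y)\in R\}$. An \textbf{encoding} of $\sigma$ is a formula $\phi$ such that, for every valuation $v$,
\[
v\models\phi\quad\text{iff}\quad\Ext_v\in\sigma(A_v,R_v).
\]
It is \textbf{pure} if it contains no auxiliary variable. A pure encoding may assign to variables of $\Prp$ inside its modalities. The test $\phi?$ nevertheless leaves the valuation unchanged.

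\section{Argumentation Semantics in DL-PA}\label{sec:upper}

We describe the semantics by games, evaluate the games on alternating machines, and translate the machines into DL-PA. A last step removes the auxiliary variables.

\subsection{Game-Definable Semantics}

\textbf{Monadic second-order logic} (MSO) over an AF has atoms for attack, equality and membership, and quantifies over arguments and sets of arguments.

A \textbf{commitment game} is given by a number $k$ and an MSO formula $\mathsf{Move}(\bar X,\bar Y)$. Its positions are $k$-tuples of subsets of $A$. A move from $\bar X$ to $\bar Y$ is legal if $\bar X\ne\bar Y$, $X_i\subseteq Y_i$ for all $i$, and $\mathsf{Move}(\bar X,\bar Y)$ holds. Two players alternate, and a player without a legal move loses. The atom $\Lose(\bar X)$ says that the player to move at $\bar X$ has no winning strategy.

A semantics is \textbf{game-definable} if ``$E\in\sigma(F)$'' is expressed by one MSO formula, independent of $n$, which may also use the atoms $\Lose$ of some commitment games. Such a semantics is invariant. Every MSO-definable semantics is game-definable, including cf2 and resolution-based grounded semantics \cite{dsw}.

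\begin{proposition}\label{prop:games}
The sixteen semantics are game-definable.
\end{proposition}

\subsection{Useful Constructions}

A \textbf{verifier} for $\sigma$ is an alternating Turing machine \cite{cks} with a fixed number of work tapes of $O(n)$ cells and a memory of $O(n)$ bits. It starts with $n$ in binary on a tape and with the memory set to zero. Its read-only input is the restriction of $v$ to $\Prp$. A memory bit or input bit is accessed in one step, through a binary address at the beginning of a tape; for $\att xy$ the address contains $x$ and $y$. The machine accepts iff $\Ext_v\in\sigma(A_v,R_v)$. It has \textbf{time} $t(n)$ if no computation path is longer than $t(n)$. Note that $t(n)$ can be much smaller than the input length $n^2+2n$.

\begin{proposition}\label{prop:verifier}
Every game-definable semantics has a verifier with time $\tilde O(n)$.
\end{proposition}

Simulating such a verifier step by step would already cost more than $n^2$. We instead group its steps into batches, all of which share one copy of the formula that checks a batch.

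\begin{proposition}\label{prop:compile}
If $\sigma$ has a verifier with time $t(n)=O(n^2)$, then it has an encoding of size at most $3n^2+O(n\sqrt{t(n)}+n\log n)$ with $O(n)$ auxiliary variables, in which each attack variable is read twice and never assigned.
\end{proposition}

Invariance allows a formula to rename the arguments before it evaluates the semantics. A suitable renaming sorts part of the attack matrix. That part can then be compressed, and the variables so released can replace the auxiliary ones.

\begin{proposition}\label{prop:pure}
Fix $c\geq1$. Let $\phi$ be an encoding of an invariant semantics with at most $cn$ auxiliary variables, in which each attack variable is read at most twice and never assigned. Then there is a pure encoding of size at most $|\phi|+O(n^2/\log n)$. The implicit constant depends only on $c$.
\end{proposition}

\subsection{Encoding the Semantics}

Given an encoding $\phi_\sigma$, define as in \cite{yh}
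\[
\mkext=\vary(\acc1,\dots,\acc n);\phi_\sigma?\,.
\]

\begin{theorem}\label{thm:main}
Let $\sigma$ be game-definable, for instance one of the sixteen semantics. There is a formula $\phi_\sigma$ over $\Prp$, computable in time polynomial in $n$, such that:
\begin{itemize}
\item $|\phi_\sigma|\le 3n^2+O(n^2/\log n)$;
\item $v\models\phi_\sigma$ iff $\Ext_v\in\sigma(A_v,R_v)$, for every valuation $v$;
\item $\sigma(A,R)=\{\Ext_v\mid(v_{(A,R)},v)\in\|\mkext\|\}$, for every AF $(A,R)$.
\end{itemize}
\end{theorem}

The method also applies to semantics that are given by an algorithm.

\begin{theorem}\label{thm:general}
An invariant semantics with a verifier of time $t(n)=O(n^2)$ has a pure encoding of size at most
\[
3n^2+O\big(n^2/\log n+n\sqrt{t(n)}\big).
\]
In particular, an invariant semantics has a pure encoding of size $O(n^2)$ if its extensions can be recognised nondeterministically with read-only input and $O(n)$ bits of workspace.
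\end{theorem}

\section{Lower Bounds on the Size of Encodings}\label{sec:lower}

A \textbf{setting} of a set of variables gives each of them a truth value. A formula is \textbf{increasing} in $s$ on a set of valuations if, within that set, making $s$ true never turns the formula from true to false. \textbf{Decreasing} is defined dually. The formula is \textbf{two-sided on $D$} if, for every $s\in D$ and every setting of $D\setminus\{s\}$, it is neither increasing nor decreasing in $s$ on the valuations with that setting.

Such a formula must read each variable of $D$ twice. The next result says that a third occurrence per variable is unavoidable, even if the formula overwrites variables of $D$ and reuses them as workspace.

\begin{proposition}\label{prop:lower}
If a formula $\phi$ in the language of Section~\ref{sec:dlpa} is two-sided on $D$, then $|\phi|\ge3|D|$.
\end{proposition}

\begin{theorem}\label{thm:lower}
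Let $n\ge3$, and let $\phi$ be an encoding of $\sigma$ in the language of Section~\ref{sec:dlpa}, with any number of auxiliary variables.
\begin{itemize}
\item If $\sigma$ is one of the sixteen semantics, then $|\phi|\ge2n(n-1)$.
\item If $\sigma\in\{gr,pr,se,id,ea,stg,\wad,wco,wgr,wpr\}$, then $|\phi|\ge3(n-1)(n-2)$.
\end{itemize}
Hence, for these ten semantics, the least size of an encoding is $(3+o(1))n^2$, with or without auxiliary variables.
\end{theorem}

Table~\ref{tab:sizes} compares these bounds with the formulas of \cite{yh}.\footnote{In the arXiv version of \cite{yh}, the biconditional for $x$ in the formula $\mathsf{Complete}$ needs the guard $\aw x$; as printed, the formula fails at the empty valuation. Adding the guard does not affect the table. Our proofs do not use those formulas.}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Semantics & Size in \cite{yh} & Theorem~\ref{thm:main} & Lower bound\\
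\midrule
$\wad,wco,wgr,wpr$ & left open & $3n^2$ & $3n^2$\\
$id,\ ea^*$ & $\Theta(n^4)$ & $3n^2$ & $3n^2$\\
$gr,\ pr,\ se^*$ & $\Theta(n^3)$ & $3n^2$ & $3n^2$\\
$stg^*$ & $14n^2$ & $3n^2$ & $3n^2$\\
$co$ & $\Theta(n^3)$ & $3n^2$ & $2n^2$\\
$st;\ na$ & $4n^2;\ 6n^2$ & $3n^2$ & $2n^2$\\
tenability (three notions) & not considered & $3n^2$ & $2n^2$\\
\bottomrule
\end{tabular}
\caption{Sizes of encodings, omitting terms $o(n^2)$. An asterisk marks the encodings of \cite{yh} that use auxiliary variables.}\label{tab:sizes}
\end{table}

\section{Qualitative Uncertainty}\label{sec:unc}

The reductions of \cite{yh} use a semantics only through $\mkext$, so the new encodings can be substituted in them. We spell out the basic case.

An \textbf{incomplete AF} has fixed arguments and attacks $A^F,R^F$ and uncertain ones $A^?,R^?$. Its \textbf{completions} are the AFs $(A,(R^F\cup R')\cap A^2)$ with $A^F\subseteq A\subseteq A^F\cup A^?$ and $R'\subseteq R^?$. An argument is \textbf{credulously} (\textbf{sceptically}) accepted if it is in some (every) extension. Acceptance is \textbf{possible} (\textbf{necessary}) if it holds in some (every) completion. Following \cite{yh}, put
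\[
\mkcomp=\Seq_{x\in A^?}({+}\aw x\cup\pskip)\ ;\ \Seq_{(x,y)\in R^?}({+}\att xy\cup\pskip).
\]

\begin{corollary}\label{cor:iaf}
Let $\sigma$ be game-definable and $a\in A^F$. Then $a$ is necessarily credulously accepted iff
\[
v_{(A^F,R^F)}\models[\mkcomp]\dia{\mkext}\acc a .
\]
For possible acceptance the first modality becomes a diamond, and for sceptical acceptance the second becomes a box. All four formulas have size $O(n^2)$ and contain no auxiliary variables.
\end{corollary}

\section{Discussion, Related Work and Future Directions}\label{sec:disc}

\paragraph{Other encodings.} Propositional encodings of semantics go back to Besnard and Doutre \cite{bd}, and encodings by quantified Boolean formulas to Egly and Woltran \cite{ew}. Dvo\v r\'ak, Szeider and Woltran proposed MSO as a common language for semantics \cite{dsw}. Weak admissibility has a polynomial reduction to Datalog with stratified negation \cite{duw}, and tenability is placed in PSPACE by an alternating evaluation of its game \cite{ass}. For the classical semantics, size $O(n^2)$ \emph{with} auxiliary variables is routine. The contributions here are the quadratic bound for the recursive and game-based semantics, a leading constant independent of the semantics, purity, and the matching lower bound.

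\paragraph{Origins of the techniques.} Using universal choice to share one copy of a subformula is the device of Stockmeyer and Meyer \cite{sm}. Postponing input queries to the end of an alternating computation is standard \cite{ruzzo}. Naor used the freedom to relabel vertices to shorten representations of graphs \cite{naor}, and compressing sorted data to gain workspace is a known technique of in-place algorithms \cite{fmp,css}. Proposition~\ref{prop:pure} combines these ideas at subquadratic cost. Proposition~\ref{prop:lower} uses gate elimination (see e.g.\ \cite{paul}), with additional arguments for nondeterministic programs and overwritten inputs.

\paragraph{Limitations and open questions.} For stable, complete and naive semantics, and for the three notions of tenability, we only locate the leading constant between $2$ and $3$. The constants refer to the syntax of Section~\ref{sec:dlpa}. With primitive converse the optimal order is still $n^2$, but we do not determine the constant. Finally, our lower-order terms are large for small $n$, and we make no claim about the performance of solvers. It would be interesting to know whether the term $n^2/\log n$ is needed for some game-definable semantics.

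\section*{Appendix}

\heading{Proposition~\ref{prop:games}}
\begin{proof}
The definitions of the nine classical semantics and of static tenability are not recursive, and they quantify only over arguments and sets of arguments. So they are MSO formulas.

\emph{Weak admissibility.} Consider the commitment game whose moves are
\[
(P,Q)\longrightarrow(Q,Q\cup N),
\]
where $P\subseteq Q$, and $N\subseteq A\setminus Q^\oplus$ is conflict-free and attacks $Q\setminus P$. Such an $N$ is non-empty, so the position grows. We claim that, for $P\subseteq A$ and conflict-free $S\subseteq A\setminus P^\oplus$,
\[
S\in\wad(F^P)\quad\text{iff}\quad\Lose(P,P\cup S).
\]
Put $Q=P\cup S$ and use induction on $|A\setminus Q|$. Since $(F^P)^S=F^Q$, we have $S\notin\wad(F^P)$ iff some $N\in\wad(F^Q)$ attacks $S$. By the induction hypothesis, this holds iff some legal move leads from $(P,Q)$ to a position satisfying $\Lose$. That is the negation of $\Lose(P,Q)$, which proves the claim.

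Thus ``$S\in\wad(F^P)$'' is expressible with $S$ and $P$ as free variables, and $P=\emptyset$ gives $\wad(F)$. Weak defence, $wco$, $wgr$ and $wpr$ are defined from this predicate in MSO.

\emph{Tenability and strong tenability.} The empty set has both properties, since the opponent cannot move. For conflict-free $E\ne\emptyset$, use positions $(X,Y,Z)$, where $Z$ records the last set of the proponent that the opponent has answered. If $Z\ne X$, a move consists of an opponent's move on $Y$ together with replacing $Z$ by $X$. If $Z=X$, it is a proponent's move on $X$.

Start from $(E,\emptyset,\emptyset)$. Each opponent's move enlarges $Z$. Each proponent's move enlarges $X$, because $X\not\succeq Y$ holds before it and $X'\succeq Y$ after it. So the two kinds of move alternate, and this commitment game has the same plays as the original game. The proponent wins iff $\Lose(E,\emptyset,\emptyset)$.
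\end{proof}

\heading{Proposition~\ref{prop:verifier}}
\begin{proof}
The machine evaluates the conjunction of $\Ext_v\subseteq A_v$ and the defining formula, with quantifiers relativised to $A_v$. Conjunctions and disjunctions become universal and existential branches. A negation exchanges the two kinds of branching and the two verdicts. A quantifier over arguments guesses $O(\log n)$ bits, and a quantifier over sets guesses $n$ bits into the memory. So any fixed MSO formula is evaluated in time $\tilde O(n)$ within the allowed space. Each path ends in a single atom, and it remains to evaluate $\Lose(\bar X)$.

To \emph{assert} an MSO condition means to branch universally: one branch evaluates the condition and stops, and the other continues. Copy $\bar X$ into two vectors $p,q$ of $kn$ memory bits. The following procedure decides whether the player to move wins.
\begin{enumerate}
\item Existentially choose one or more bits of $q$, one at a time, and set them to $1$.
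\item Assert that $q$ is a position and that the move from $p$ to $q$ is legal.
\item Existentially choose bits of $p$, one at a time, and set them to $1$.
\item Assert $p=q$.
\item Return the negation of the result of restarting at step~1.
\end{enumerate}
In steps 1 and 3, choosing an invalid address or a bit that is already $1$ returns false. Step~5 needs no stack, only the parity of the number of negations.

The choices that pass both assertions correspond exactly to the legal moves, and they leave the new position in both $p$ and $q$. Correctness follows by induction on the number of zero bits in the position.

On every path, including those on which an assertion is false, each of the $2kn$ bits is set at most once, and each completed round sets at least one. So a path performs $O(n)$ operations, each of polylogarithmic time. In addition it evaluates at most one assertion. The total time is $\tilde O(n)$.
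\end{proof}

\heading{Proposition~\ref{prop:compile}}
The following lemma is used here and in the next proof. A \textbf{prefix} is a non-empty sequence of boxes and diamonds.

\begin{lemma}\label{lem:chain}
Let $M_1,\dots,M_s$ be prefixes with $\ell$ modalities in total, in which the variable $h$ does not occur. Suppose that the truth values of $\theta$ and $\chi$ do not depend on $h$. Then
\[
M_1(\theta\land M_2(\theta\land\dots M_s(\theta\land\chi)\dots))
\]
is equivalent to a formula whose variable occurrences are those of one copy of each of $\theta,\chi,M_1,\dots,M_s$, together with $O(\ell)$ occurrences of $h$.
\end{lemma}
\begin{proof}
Obtain $M_i^h$ from $M_i$ by replacing the program $\pi$ of each of its modalities by $h?\cup(\neg h?;\pi)$. Define
\begin{align*}
\Psi_{s+1}&=\chi, & \Psi_i&=M_i(\theta\land\Psi_{i+1}),\\
\Gamma_{s+1}&=(h\land\theta)\lor(\neg h\land\chi), & \Gamma_i&=M_i^h[\pskip\cup{+}h]\Gamma_{i+1}.
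\end{align*}
By downward induction, $\Gamma_i$ is equivalent to $(h\land\theta)\lor(\neg h\land\Psi_i)$. Indeed, if $h$ is true, the programs in front of $\Gamma_{i+1}$ do nothing. If $h$ is false, then $M_i^h$ acts as $M_i$, and the two branches of the box require $\Psi_{i+1}$ and $\theta$ respectively. Since $\Psi_1$ does not depend on $h$, it is equivalent to $\dia{{-}h}\Gamma_1$.
\end{proof}

\begin{proof}[Proof of the proposition]
\emph{Normal form.} Replace each input query by an existential guess of the answer, followed by a universal branch. One branch halts, and accepts iff the guess is right. The other continues with the guess. What happens after a wrong guess does not affect the result, so such a path may be treated as rejecting if it exceeds the time or space bound.

By inserting idle steps, we make existential and universal steps alternate, starting with an existential one, each governed by one choice bit. Halting configurations repeat forever. These changes multiply the time by a constant, and we write $t$ for the new bound. Transitions now do not depend on the input.

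\emph{One step.} Represent a configuration by a list $C$ of $O(n)$ auxiliary variables, holding the state, the tape contents, the head positions in unary, and the memory. Let $C'$ be a second such list. For a variable $m$, there is a program $\mathsf{step}(m)$ of size $O(n)$ that replaces the configuration in $C'$ by its successor under the choice bit $m$. It is a union, over the finitely many transitions, of a test followed by an update. A scanned cell is tested or updated, and a head is moved, by a case distinction on the head position. The addressed memory bit is tested or updated by a decision tree on the address bits, which has $O(n)$ nodes.

\emph{Batches.} Let $b=2\lceil\sqrt t\,\rceil$ and $s=\lceil t/b\rceil$. With new variables $m_1,\dots,m_b$, put
\begin{align*}
M&=\dia{\vary(m_1)}[\vary(m_2)]\cdots\dia{\vary(m_{b-1})}[\vary(m_b)]\,\dia{C':=C;\vary(C)},\\
\theta&=\dia{\mathsf{step}(m_1);\dots;\mathsf{step}(m_b)}\,\mathsf{Eq}(C,C').
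\end{align*}
Suppose $C$ holds a configuration and the choice bits have been fixed. Exactly one outcome of the last diamond of $M$ satisfies $\theta$, namely the one in which $C$ has advanced by $b$ steps under those choices.

\emph{The final query.} Let $\mathsf{row}_x$ and $\mathsf{col}_y$ say that $C$ has halted with a query to an attack variable whose first index is $x$, resp.\ whose second index is $y$. These formulas have size $O(\log n)$. Let $\mathsf{val}$, of constant size, be the guessed answer. With new variables $u_1,\dots,u_n$, put
\begin{align*}
\mathsf{load}&=\Big(\Seq_y{-}u_y\Big);\bigcup_x\Big(\mathsf{row}_x?;\Seq_y\big(\neg\att xy?\cup(\att xy?;{+}u_y)\big)\Big),\\
\chi&=\chi_0\lor\dia{\mathsf{load}}\bigvee_y\big(\mathsf{col}_y\land(u_y\leftrightarrow\mathsf{val})\big).
\end{align*}
Here $\chi_0$, of size $O(n\log n)$, says that $C$ has either accepted outright or halted with a correct guess about some $\aw x$ or $\acc x$. The program $\mathsf{load}$ copies the queried row of the attack matrix into $u_1,\dots,u_n$. So $\chi$ says that $C$ is an accepting halting configuration, and $|\chi|=3n^2+O(n\log n)$.

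\emph{Assembly.} Apply Lemma~\ref{lem:chain} with $M_1=\dots=M_s=M$ and a new variable $h$. In front of the result put a diamond that writes the initial configuration into $C$. This formula holds iff the verifier accepts, whatever the initial values of the auxiliary variables. Since $b=O(n)$, it has $O(n)$ auxiliary variables, and its size is
\[
|\chi|+O(sn)+O(bn)=3n^2+O(n\sqrt t+n\log n).
\]
The attack variables occur only in the single copy of $\mathsf{load}$.
\end{proof}

\heading{Proposition~\ref{prop:pure}}
\begin{proof}
We may assume that $n$ is large in terms of $c$, since truth tables handle the remaining values. Put
\[
L=\lfloor\tfrac12\log_2n\rfloor,\qquad
m=\lceil(c+1)n/L\rceil,\qquad
d=(2^L+1)\lceil\log_2(m+1)\rceil .
\]
Then $m=O(n/\log n)$ and $d=O(\sqrt n\log n)$. So there are pairwise disjoint sets $X,Y,Z\subseteq\uni$ with
\[
X=\{1,\dots,m\},\qquad |Y|=3(2m+d+1),\qquad |Z|=L .
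\]
The \emph{key} of $x\in X$ is the number with binary digits $(\att zx)_{z\in Z}$. Let $K=\{\att zx\mid z\in Z,\ x\in X\}$. We have $cn+d\le|K|=O(n)$.

\emph{Step 1: temporary workspace.} Let $\mathsf{Well}=\bigwedge_x(\acc x\to\aw x)$. If it fails, then $\Ext_v\not\subseteq A_v$, so $\Ext_v$ is not an extension. If it holds, then the six variables $\aw y,\acc y$ of any three arguments take one of only $27$ combinations of values. Fix an injection of these combinations into $\{0,1\}^5$, and split $Y$ into triples.

For each triple, the program $\mathsf{pack}$ tests which combination is present and writes its code into the first five variables. The program $\mathsf{unpack}$ tests these five variables and restores all six. Both have size $O(n)$. Between them, the sixth variables are free for other use. We divide these into two lists $B,B'$ indexed by $X$, a list $T$ of length $d$, and one variable $h$.

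\emph{Step 2: renaming the arguments.} Batcher \cite{batcher} gives an explicit sequence of $O(m\log^2m)$ compare-exchange operations that sorts every list of $m$ numbers. Let $\mathsf{sort}$ apply it to the keys, exchanging $B_x$ and $B_{x'}$ whenever it exchanges the keys of $x$ and $x'$. Two keys are compared by a Boolean formula of size $O(L)$. Two variables are exchanged, without workspace, by
\[
(p\leftrightarrow q)?\ \cup\ ((p\land\neg q)?;{-}p;{+}q)\ \cup\ ((\neg p\land q)?;{+}p;{-}q).
\]
So $\mathsf{sort}$ has size $O(n\log^2n)$. It rearranges both the keys and $B$ by a permutation $\tau$ of $X$ that depends only on the values of $K$. Extend $\tau$ by the identity to $\uni$, and let $\tau v$ be the valuation obtained by renaming the arguments in the initial valuation $v$.

Call the following lists, each indexed by $x\in X$, \emph{lines}:
\[
(\aw x)_x,\qquad(\acc x)_x,\qquad
(\att yx)_x\ \text{ for }y\in\uni\setminus Z,\qquad
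(\att xy)_x\ \text{ for }y\in\uni .
\]
Enumerate them in this order as $\Lambda_1,\dots,\Lambda_s$, where $s\le2n+2$. No line meets $K$ or the variables touched by $\mathsf{pack}$. Rearranging each line by $\tau$ in turn, and then running $\mathsf{sort}$, gives all variables of $\Prp$ not touched by $\mathsf{pack}$ their values in $\tau v$. In particular, the entries of the attack matrix in $X\times X$ are rearranged twice, once in each index. Put
\[
M_i=\dia{B:=\Lambda_i;\vary(\Lambda_i);B':=\Lambda_i},\qquad
\theta=\dia{\mathsf{sort}}\mathsf{Eq}(B,B').
\]
Exactly one outcome of $M_i$ satisfies $\theta$, namely the one in which $\Lambda_i$ has been rearranged by $\tau$. Since $M_i$ does not change $K$, the permutation is the same for all $i$.

\emph{Step 3: compressing the keys.} For $0\le j\le2^L$, let $N_j$ be the number of $x\in X$ whose key is smaller than $j$. Once the keys are sorted, $x$ has key $j$ iff $N_j<x\le N_{j+1}$. Read $T$ as a list of binary numbers $T_0,\dots,T_{2^L}$, and define
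\begin{align*}
\mathsf{dec}_{z,x}(T)&=\bigvee\{\,T_j<x\le T_{j+1}\mid 0\le j<2^L\text{ and digit $z$ of $j$ is }1\,\},\\
\mathsf{Agree}&=\bigwedge_{z\in Z,\,x\in X}\big(\att zx\leftrightarrow\mathsf{dec}_{z,x}(T)\big).
\end{align*}
A comparison with the constant $x$ has size $O(\log n)$, so each $\mathsf{dec}_{z,x}$ has size $O(\sqrt n\log n)$. If the keys are sorted, the choice $T_j=N_j$ satisfies $\mathsf{Agree}$. Any choice that satisfies $\mathsf{Agree}$ decodes to the current values of $K$.

Fix a list $T'$ of $d$ variables from $K$. Obtain $\phi^*$ from $\phi$ by two simultaneous substitutions. Replace each read of $\att zx\in K$ by $\mathsf{dec}_{z,x}(T')$, and rename the auxiliary variables injectively into $K\setminus T'$.

For a valuation $w$, define $\hat w$ as follows. Variables in $K$ get the values decoded from $T'$ in $w$. Auxiliary variables of $\phi$ get the values that their new names have in $w$. All other variables keep their values. The formula $\phi$ never assigns to $K$, and $\phi^*$ never assigns to $T'$. Hence corresponding assignments commute with $w\mapsto\hat w$, and corresponding reads have the same value. By structural induction,
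\begin{equation}\label{eq:sim}
w\models\phi^*\quad\text{iff}\quad\hat w\models\phi .
\end{equation}

\emph{Step 4: assembly.} Let
\[
\chi=\dia{\mathsf{sort};\vary(T);\mathsf{Agree}?;T':=T;\mathsf{unpack}}\phi^* .
\]
The variable $h$ occurs neither in $\theta$ nor in any $M_i$. In $\chi$ it is overwritten by $\mathsf{unpack}$ before it is read. So Lemma~\ref{lem:chain} applies to $M_1,\dots,M_s,\theta,\chi$, and gives a formula $\Gamma$. Our encoding is
\[
\mathsf{Well}\land\dia{\mathsf{pack}}\Gamma .
\]
It contains only variables from $\Prp$.

Let $v\models\mathsf{Well}$. By Steps 2 and 3, some sequence of choices passes all the checks $\theta$ and $\mathsf{Agree}$. Every such sequence reaches $\phi^*$ at a valuation $w$ for which $\hat w$ agrees with $\tau v$ on $\Prp$. By \eqref{eq:sim}, and because $\phi$ is an encoding, our formula holds at $v$ iff $\Ext_{\tau v}\in\sigma(A_{\tau v},R_{\tau v})$. By invariance, this is equivalent to $\Ext_v\in\sigma(A_v,R_v)$.

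The prefixes $M_i$ have total size $O(nm)=O(n^2/\log n)$. Since each variable of $K$ has at most two reads in $\phi$, we have $|\phi^*|\le|\phi|+O(n^{3/2}\log n)$. All remaining parts have size $O(n^{3/2}\log n)$.
\end{proof}

\heading{Theorems~\ref{thm:main} and~\ref{thm:general}}
\begin{proof}
Propositions~\ref{prop:compile} and~\ref{prop:pure} give the bound of Theorem~\ref{thm:general}. For its last assertion, use the midpoint recursion of \cite{savitch,cks}. A nondeterministic machine with $O(n)$ bits of workspace has $2^{O(n)}$ configurations. To check that one configuration reaches another in at most $2^j$ steps, guess a middle configuration and universally choose one half. There are $O(n)$ rounds of $O(n)$ steps each, and only three configurations are stored at a time. The last check, of at most one transition, reads at most one input bit. This is a verifier with time $O(n^2)$.

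For a game-definable semantics, Proposition~\ref{prop:verifier} gives $t(n)=\tilde O(n)$, so $n\sqrt{t(n)}=O(n^2/\log n)$. This proves the first two items of Theorem~\ref{thm:main}. All the formulas above can be written down in time polynomial in $n$. For the third item, $\vary(\acc1,\dots,\acc n)$ produces every subset of $\uni$ as $\Ext_v$ without changing the AF, and the test $\phi_\sigma?$ keeps exactly the extensions.
\end{proof}

\heading{Proposition~\ref{prop:lower}}
A read is \textbf{negative} if the number of negations and of box brackets $[\,\cdot\,]$ enclosing it is odd, and \textbf{positive} otherwise. The formula $[\pi]\psi$ becomes weaker when $\psi$ becomes weaker or $\|\pi\|$ becomes smaller. Hence replacing negative reads by $\top$ strengthens a formula, and replacing them by $\bot$ weakens it.

\begin{lemma}\label{lem:mono}
A formula in which all reads of $s$ are positive (negative) is increasing (decreasing) in $s$, even if it assigns to $s$.
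\end{lemma}
\begin{proof}
Write $v\le v'$ if $v'\in\{v,v\cup\{s\}\}$. We prove the claim by simultaneous induction with two statements about programs, for $v\le v'$.
\begin{itemize}
\item If all reads of $s$ in $\pi$ are positive, then for each $\pi$-successor $u$ of $v$ there is a $\pi$-successor $u'\ge u$ of $v'$.
\item If all are negative, then for each $\pi$-successor $u'$ of $v'$ there is a $\pi$-successor $u\le u'$ of $v$.
\end{itemize}
Assignments satisfy both. Tests satisfy them by the claim for formulas, and $;$ and $\cup$ preserve them. The Boolean cases of the claim are immediate.

Suppose all reads of $s$ in $[\pi]\psi$ are positive and $v\models[\pi]\psi$. Then those in $\pi$ are negative relative to $\pi$. So each successor $u'$ of $v'$ lies above a successor $u$ of $v$, and $u\models\psi$ gives $u'\models\psi$. The negative case is dual.
\end{proof}

We first treat variables that are never assigned. To handle the others afterwards, we need a slightly more general setting. Fix a set $D_0$ of variables. A \textbf{scheme} is a formula that never assigns to $D_0$ and may contain \textbf{letters} as additional atomic formulas. An \textbf{instance} replaces each letter uniformly by $\top$, $\bot$ or a variable outside $D_0$. Two schemes are equivalent if all corresponding instances are. The \textbf{leaves} of a scheme are its reads, assignments and occurrences of letters, and its size is their number.

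\begin{lemma}\label{lem:scheme}
Let $\psi$ be a scheme, $D\subseteq D_0$, and $W$ a set of letters. Suppose that:
\begin{itemize}
\item[(a)] some instance of $\psi$ is two-sided on $D$;
\item[(b)] for each $P\in W$ and each setting of $D$, there are two instances, differing only in the replacement for $P$, that disagree at some valuation with that setting.
\end{itemize}
Then $|\psi|\ge3|D|+|W|$.
\end{lemma}
\begin{proof}
By (b), every letter of $W$ occurs in $\psi$. By (a) and Lemma~\ref{lem:mono}, every $r\in D$ has at least two reads in $\psi$, and also in every equivalent scheme.

We use induction on $|D|$. The case $D=\emptyset$ is clear. If we replace all reads of some $r\in D$ by the same constant, the result satisfies (a) and (b) for $D\setminus\{r\}$, and so does every equivalent scheme. We are done if one of these schemes has size at most $|\psi|-3$. Assume that none does. In particular, each $r\in D$ has exactly two reads.

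Say that a read $o$ of $r\in D$ \emph{masks} another leaf $o'$ if there is a constant $c\in\{\top,\bot\}$ with the following property: once $o$ is replaced by $c$, changing the expression in the place of $o'$ always gives an equivalent scheme. This cannot happen.
\begin{itemize}
\item If $o'$ is not a read of $r$, replace both reads of $r$ by $c$, and $o'$ by $\top$ or $\pskip$. This removes three leaves, contrary to our assumption.
\item If $o'$ is the other read of $r$, replace only $o'$, by $\neg c$. Recall that $r$ is never assigned. Where $r$ has value $c$, the change is harmless by masking. Elsewhere $\neg c$ is the value of $r$. We obtain an equivalent scheme with one read of $r$, which is impossible.
\end{itemize}

For each of the $2|D|$ reads $o$ of variables in $D$, let $e_o$ be the largest subexpression whose only leaf is $o$. It contains no assignment, so it is equivalent to a literal, a constant, or a test of one of these. It is not constant, since otherwise $o$ could be removed. The parent of $e_o$ is a binary operator, and its other operand $g_o$ contains a leaf.

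If this operator were a conjunction, a composition or a box, a suitable value for $o$ would make the parent equivalent to $\bot$, $\bot?$ or $\top$, respectively. Then $o$ would mask the leaves of $g_o$. So the parent is the union of $e_o$ and $g_o$, and a suitable value for $o$ turns $e_o$ into $\pskip$.

Let $S_o$ be the set of assignment leaves of $g_o$ that are not inside a test of $g_o$. A program without such leaves denotes a subset of the identity. So if $S_o$ were empty, $\pskip\cup g_o$ would be $\pskip$ whatever the tests of $g_o$ contain, and $o$ would again mask a leaf. Hence $S_o\ne\emptyset$.

Suppose that $o\ne o'$ and that $S_o$ meets $S_{o'}$. The unions $e_o\cup g_o$ and $e_{o'}\cup g_{o'}$ are distinct ancestors of a common assignment. So one of them, say the second, lies inside the other, and it is reached from $g_o$ through compositions and unions only. Thus $S_{o'}\subseteq S_o$.

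This inclusion is strict. Otherwise $g_o$ is built from $e_{o'}\cup g_{o'}$ by compositions and unions with programs that denote subsets of the identity. Changing $o'$ alters only pairs of the form $(v,v)$ in $\|e_{o'}\cup g_{o'}\|$, and therefore only such pairs in $\|g_o\|$. It does not alter $\|\pskip\cup g_o\|$, so $o$ masks $o'$.

The sets $S_o$ are therefore $2|D|$ distinct non-empty sets, any two of which are disjoint or nested. Such a family on $a\ge1$ points has at most $2a-1$ members. So $\psi$ has at least $|D|$ assignments. Together with the $2|D|$ reads and the letters of $W$, this gives the bound.
\end{proof}

\begin{proof}[Proof of the proposition]
Let $D_1$ be the set of variables of $D$ to which $\phi$ assigns, and let $D_0=D\setminus D_1$. For $s\in D_1$, let $\rho(s)$ be the value written by the leftmost assignment to $s$ in $\phi$. In an execution, an assignment can be preceded only by assignments that stand to its left. So replacing these $|D_1|$ leftmost assignments by $\pskip$ does not change the truth value of $\phi$ at valuations with setting $\rho$. The same is true if some reads of $\phi$ have first been replaced by constants.

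Make this replacement. Moreover, for each $s\in D_1$, replace the positive reads of $s$ by a letter $P_s^+$ and the negative reads by a letter $P_s^-$. This gives a scheme $\psi$ with $|\psi|=|\phi|-|D_1|$. Let $W$ consist of these $2|D_1|$ letters. We check the hypotheses of Lemma~\ref{lem:scheme} for $D_0$ and $W$.

The instance that replaces each $P_s^\pm$ by $s$ agrees with $\phi$ on valuations with setting $\rho$. This gives (a).

Suppose that (b) fails for $P_s^-$ and a setting $\rho_0$ of $D_0$. Let $\phi_\top$ and $\phi_\bot$ result from $\phi$ by replacing all negative reads of $s$ by $\top$ and by $\bot$. Then:
\begin{itemize}
\item $\phi_\top$ implies $\phi$, and $\phi$ implies $\phi_\bot$;
\item $\phi_\top$ and $\phi_\bot$ are increasing in $s$, by Lemma~\ref{lem:mono};
\item the three formulas agree on valuations with setting $\rho_0\cup\rho$, by the failure of (b).
\end{itemize}
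Let $v_0$ agree with $\rho_0\cup\rho$ on $D\setminus\{s\}$, with $s\notin v_0$, and let $v_1=v_0\cup\{s\}$. Assume $v_0\models\phi$. If $\rho(s)$ is true, then $v_0\models\phi_\bot$, so $v_1\models\phi_\bot$, so $v_1\models\phi$. If $\rho(s)$ is false, then $v_0\models\phi_\top$, so $v_1\models\phi_\top$, so $v_1\models\phi$. Thus $\phi$ is increasing in $s$ under a setting of $D\setminus\{s\}$, a contradiction. The case of $P_s^+$ follows by applying this argument to $\neg\phi$.

Lemma~\ref{lem:scheme} now gives $|\phi|=|\psi|+|D_1|\ge3|D_0|+2|D_1|+|D_1|=3|D|$.
\end{proof}

\heading{Theorem~\ref{thm:lower}}
\begin{proof}
Let $x,y,z$ be distinct arguments. The table lists extensions that are lost or gained when the attack $x\to y$ is added to an AF. The arguments of the AF are $x$ and $y$, together with $z$ where it is shown. ``Ten.'' stands for all three notions of tenability.
\begin{center}
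\begin{tabular}{clll}
\toprule
&Attacks before & Semantics & Change\\
\midrule
1& none & all sixteen & $\{x,y\}$ lost\\
2& none & all except $\wad$ and ten. & $\{x\}$ gained\\
3& $y\to z$ & $\wad$ & $\{x,z\}$ gained\\
\midrule
4& $y\to x$ & $gr,id,ea,wgr$ & $\{y\}$ lost, $\emptyset$ gained\\
5& $y\to x$ & $pr,se,stg,\wad,wco,wpr$, ten. & $\{x\}$ gained\\
6& $y\to x\to z$ & $\wad$ & $\{z\}$ lost\\
7& $y\to x\to z\to y$ & $pr,se,wco,wpr$ & $\emptyset$ lost\\
8& $y\to x\to z\to y$ & $stg$ & $\{y\}$ lost\\
\bottomrule
\end{tabular}
\end{center}

Rows 1, 2, 4 and 5 concern two arguments without self-attacks. In these AFs, the weakly admissible sets and the tenable sets of each kind are exactly the admissible sets, and the weakly complete sets are exactly the complete sets. With no attack, the only complete set is $\{x,y\}$. With one attack, it is the singleton of the attacker. With both attacks, the complete sets are $\emptyset$, $\{x\}$ and $\{y\}$. The four rows follow.

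In row 3, the reduct by $\{x,z\}$ consists of the attacker $y$ before the change, and is empty afterwards. In row 6, the attacker $x$ of $z$ belongs to a weakly admissible set of the reduct by $\{z\}$ after the change, but not before.

In rows 7 and 8, the original AF is a three-cycle. Its only admissible set and its only weakly admissible set is $\emptyset$, which is also weakly complete. Its stage extensions are the singletons. After the change, $\{x\}$ is stable, hence admissible and weakly admissible. So $\emptyset$ is no longer preferred, semi-stable or weakly preferred, and $\{y\}$ is no longer a stage extension. Moreover $y$, the only attacker of $x$, still belongs to no weakly admissible set. So $\emptyset$ weakly defends $\{x\}$ and is not weakly complete.

For each of the sixteen semantics, rows 1, 2 and 5 show that $\phi$ is neither increasing nor decreasing in $\att xy$, whenever $x\ne y$. By Lemma~\ref{lem:mono}, each of these $n(n-1)$ variables has at least two reads. This proves the first item.

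For the second, fix $z$ and let $D=\{\att xy\mid x,y\in\uni\setminus\{z\},\ x\ne y\}$. Take $\att xy\in D$ and any setting of the rest of $D$. When $A_v\subseteq\{x,y,z\}$, the only part of this setting that affects $(A_v,R_v)$ is the value of $\att yx$. All awareness and acceptance variables, all self-attacks and all attacks involving $z$ can be chosen freely. For each of the ten semantics, rows 1--3 give a gain and a loss if $\att yx$ is false, and rows 4--8 give a gain and a loss if it is true. So $\phi$ is two-sided on $D$, and Proposition~\ref{prop:lower} gives $|\phi|\ge3(n-1)(n-2)$. The last assertion follows with Theorem~\ref{thm:main}.
\end{proof}

\heading{Corollary~\ref{cor:iaf}}
\begin{proof}
The $\mkcomp$-successors of $v_{(A^F,R^F)}$ are the valuations $v_{(A,R^F\cup R')}$ with $A^F\subseteq A\subseteq A^F\cup A^?$ and $R'\subseteq R^?$. They represent exactly the completions. By the second item of Theorem~\ref{thm:main}, $\mkext$ produces from each of them exactly the extensions of the completion it represents. The two modalities therefore quantify over completions and extensions as required. The size bound follows from the first item.
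\end{proof}

\end{document}
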